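\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fair}{\mathit{Fair}}
\newcommand{\Rad}{\mathit{Rad}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Avg}{\mathit{Avg}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\core}{\mathit{core}}

\begin{document}

\title{Nearly Minimax Standards of Fairness in Convex TU-Games:\\ the Shapley Value and Beta Semivalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case fairness of a cooperative game, introduced by Bonchi\c{s} and Istrate, is the largest R\'enyi divergence between a core allocation and a chosen baseline. We ask which baseline makes it smallest. For Kullback--Leibler divergence we prove that, in every nonnegative convex game with $n$ players, the Shapley value is within $\ln(\frac2e\ln n+3)$ of the best baseline for that game. It is also within $\ln(4+4R)$, where $R$ is the optimal value. No nonnegative additive rule improves the first bound by more than $o(1)$. In contrast, the equal split, the Dutta--Ray solution, the nucleolus, the $\tau$-value and the normalized Banzhaf value can all miss the optimum by $(1-o(1))\ln n$.

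We solve the same problem for every fixed R\'enyi order $\lambda>0$. On these games, the least worst-case regret of a normalized nonnegative additive rule is $\ln(\kappa_\lambda\ln n)+o(1)$ for an explicit constant $\kappa_\lambda$, and the Beta semivalue with parameters $(1/\lambda,1)$ achieves this bound. We characterize the semivalues whose worst-case regret is $o(\ln n)$, and show that for $\lambda\neq1$ no selection from the core has this property.
\end{abstract}

\section{Introduction}

The core of a convex game usually contains many allocations, and coalitional rationality does not say which one the players will reach. Bonchi\c{s} and Istrate \cite{BI12} proposed to treat this indeterminacy as the price of anarchy treats multiple equilibria. One fixes a baseline $q$, the ``standard of fairness'', and records the largest R\'enyi divergence of order $\lambda$ between a core allocation and $q$. They call this quantity the worst-case fairness of the game, and study algorithms that approximate it (see also \cite{BI14}).

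The definition leaves open the choice of $q$. Three candidates are listed in \cite{BI12}: the equal split, the Shapley value \cite{Sh53} and the egalitarian solution of Dutta and Ray \cite{DR89}. It is observed there that, in one three-player game and for $\lambda=1$, the Shapley value gives a smaller worst case than the equal split. This suggests comparing standards of fairness by the guarantees they give. We define the \emph{regret} of a baseline as the amount by which its worst-case fairness exceeds that of the best baseline for the same game.

We show that for $\lambda=1$, which is Kullback--Leibler divergence, the Shapley value is close to the best baseline in \emph{every} nonnegative convex game. The optimal value can be as large as $\ln n$, where $n$ is the number of players. The worst-case regret of the Shapley value is
\[
\ln\ln n+\ln(2/e)+o(1),
\]
and this is also the least possible worst-case regret of any nonnegative rule that is additive in the game. Five other classical solutions, among them the two remaining candidates of \cite{BI12}, can have regret $(1-o(1))\ln n$.

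The answer depends on the order of the divergence. For every fixed $\lambda>0$ we determine the least worst-case regret of such rules up to $o(1)$, and find a rule that achieves it. It is a semivalue, with Beta weights whose parameter is $1/\lambda$. The exponent $1/\lambda$ is forced: any semivalue with regret $o(\ln n)$ must share it. Thus the parametric family of measures in \cite{BI12} selects a parametric family of values, with the Shapley value at $\lambda=1$.

In information theory the best baseline for a set of distributions is called its R\'enyi center, and the optimal value its radius or minimax redundancy \cite{Si69,vEH14,Na19}. In that language we show that the uniform prior on orderings of the players is nearly capacity-achieving for the core. This is reminiscent of the role of Jeffreys' prior in smooth parametric models \cite{CB94}. Minimizing worst-case logarithmic loss, instead of divergence, leads to maximum entropy \cite{GD04}, and hence to the Dutta--Ray solution. Several notions of a center of the core are compared in \cite{MM23}. Semivalues are due to Dubey, Neyman and Weber \cite{DNW81}, and Beta semivalues were proposed for data valuation by Kwon and Zou \cite{KZ22}. We know of no earlier result comparing these values with the R\'enyi center of the core at a finite order $\lambda$.

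Section~\ref{sec:prelim} collects the facts we need about games and divergences. Section~\ref{sec:regret} defines regret and the rules that we compare. Section~\ref{sec:results} states and proves the matching upper and lower bounds, together with a bound for the Shapley value that does not involve $n$. Section~\ref{sec:other} treats other solution concepts.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The set of players is $N$, with $|N|=n\ge2$, and $U$ is the uniform distribution on $n$ points. We write $x(S)=\sum_{i\in S}x_i$ and $y_+=\max\{y,0\}$.

Throughout the paper a \emph{game} $\Gamma=(N,v)$ is convex (that is, $v$ is supermodular), with $v(\emptyset)=0$, $v\ge0$ and $v(N)>0$. We usually describe it by its dual
\[
f(S)=v(N)-v(N\setminus S).
\]
This is a \emph{polymatroid function}: it is nondecreasing and submodular, and $f(\emptyset)=0$. The correspondence is linear, and every nonzero polymatroid function comes from a game. Any concave nondecreasing function of a nonnegative additive set function, vanishing at $0$, is a polymatroid function. We have
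\[
\core(\Gamma)=\{x\in\mathbb{R}_+^N:\ x(N)=f(N),\ x(S)\le f(S)\text{ for all }S\subseteq N\}.
\]
For an ordering $\pi$ of the players, the \emph{marginal vector} $x^\pi$ is given by
\[
x^\pi_{\pi(r)}=f(\{\pi(1),\dots,\pi(r)\})-f(\{\pi(1),\dots,\pi(r-1)\}).
\]
The core is the convex hull of the marginal vectors \cite{Sh71}, and the Shapley value $\Sh$ is their average over all $\pi$.

The \emph{power mean} of a positive random variable $Y$ is $M_s(Y)=(\E Y^s)^{1/s}$, with $M_0(Y)=\exp\E\ln Y$. It is nondecreasing in $Y$ and in $s$, and multiplicative on independent variables. For $\lambda>0$ we always write
\[
a=1/\lambda,\qquad e_\lambda=\lambda^{\lambda/(\lambda-1)}\quad(e_1=e).
\]
The letter $V$ denotes a uniform random variable on $(0,1)$, independent of the variables already introduced. Direct computation gives
\begin{equation}\label{eq:means}
M_{1-a}(1/V)=e_\lambda,\qquad M_{\lambda-1}(Y^a)=M_{1-a}(Y)^a .
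\end{equation}

\begin{definition}
The \emph{R\'enyi divergence} of order $\lambda$ between distributions $P$ and $Q$ is
\[
D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\sum_iP_i^\lambda Q_i^{1-\lambda}\quad(\lambda\ne1),\qquad
D_1(P\|Q)=\sum_iP_i\ln\frac{P_i}{Q_i}.
\]
Equivalently, $D_\lambda(P\|Q)=\ln M_{\lambda-1}(P_I/Q_I)$, where $I$ has distribution $P$.
\end{definition}

Nonnegative vectors are normalized to sum to $1$ before a divergence is taken. We use the following facts \cite[Theorems 3, 9, 11 and 13]{vEH14}. The divergence is nondecreasing in $\lambda$. It does not increase when the same map is applied to both distributions (data processing). It is jointly quasi-convex in $(P,Q)$, and jointly convex when $\lambda\le1$.

We also need two standard inequalities, which are proved in the Appendix. The first is a weighted form of the Gibbs inequality used in \cite[Lemma 2]{BI12}.

\begin{lemma}\label{lem:gibbs}
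Let $P,Q$ be distributions on a finite set, let $I$ have distribution $P$, and let $\theta_i>0$ for $i$ in the support of $P$. Then
\[
\ln M_{1-a}(\theta_I)\le D_\lambda(P\|Q)+\ln\sum_{i:P_i>0}\theta_iQ_i .
\]
\end{lemma}

\begin{lemma}\label{lem:order}
Let $Y,Y'$ be bounded positive random variables with $\E(\tau-Y)_+\le\E(\tau-Y')_+$ for all $\tau>0$. Then $M_{\lambda-1}(1/Y)\le M_{\lambda-1}(1/Y')$ for all $\lambda>0$.
\end{lemma}

\section{The regret of a standard of fairness}\label{sec:regret}

A \emph{baseline} is any probability distribution $q$ on $N$. The first quantity below is from \cite{BI12}.

\begin{definition}
The \emph{worst-case fairness} of $\Gamma$ with respect to $q$ is
\[
\Fair_\lambda(\Gamma,q)=\sup\{D_\lambda(x\|q):x\in\core(\Gamma)\}.
\]
The \emph{radius} of $\Gamma$ and the \emph{regret} of $q$ are
\[
\Rad_\lambda(\Gamma)=\inf_{q'}\Fair_\lambda(\Gamma,q'),\qquad
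\Reg_\lambda(\Gamma,q)=\Fair_\lambda(\Gamma,q)-\Rad_\lambda(\Gamma).
\]
\end{definition}

Taking $q'=U$ shows that $0\le\Rad_\lambda(\Gamma)\le\ln n$.

\begin{example}
{\em Let $v(S)$ be the number of edges induced by $S$ in a star on $n$ vertices. Every core allocation satisfies $x_i\le f(\{i\})=2\,\Sh_i$, so $\Fair_\lambda(\Gamma,\Sh)\le\ln2$. One core allocation pays only the center and another pays only the leaves. Any baseline gives mass at most $1/2$ to one of these two supports, so $\Rad_\lambda(\Gamma)=\ln2$. The Shapley value therefore has regret $0$, while the equal split has regret $\ln(n/2)$.}
\end{example}

The optimal baseline is defined by an optimization over the entire core. We want to know how closely it can be matched by a rule that obeys Shapley's additivity axiom.

\begin{definition}
An \emph{additive rule} on $N$ assigns to each polymatroid function $f$ a vector $\varphi(f)\in\mathbb{R}_+^N$, so that $\varphi(f+g)=\varphi(f)+\varphi(g)$, and $\varphi(f)\neq0$ when $f\ne0$. Its baseline for a game with dual $f$ is $\varphi(f)$, normalized.
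\end{definition}

Neither symmetry, nor efficiency, nor the null player axiom is assumed.

The main examples are semivalues \cite{DNW81}. Let $R_t$ be a random coalition that contains each player independently with probability $t$, and put
\[
\partial_i(t)=\E\big[f(R_t\cup\{i\})-f(R_t\setminus\{i\})\big].
\]
In terms of $v$, this is the expected contribution of $i$ when each other player is \emph{absent} with probability $t$. It is a polynomial in $t$, nonincreasing by submodularity, and
\begin{equation}\label{eq:partial}
(1-t)^{n-1}f(\{i\})\le\partial_i(t)\le f(\{i\}).
\end{equation}

\begin{definition}
Let $\xi$ be a probability measure on $[0,1]$ other than the point mass at $1$. Its \emph{semivalue} is $\Phi^\xi_i=\int\partial_i(t)\,d\xi(t)$. The \emph{Beta semivalue of order $\lambda$} is the one with $\xi[0,t]=t^{1/\lambda}$:
\[
B^\lambda_i=\int_0^1\partial_i(t)\,a\,t^{a-1}dt .
\]
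\end{definition}

By \eqref{eq:partial} these are additive rules. Owen's formula \cite{Ow72} says that $B^1=\Sh$. In the notation of \cite{KZ22}, $B^\lambda$ is the Beta$(1/\lambda,1)$-Shapley value of $v$. The Banzhaf value is the vector $(\partial_i(1/2))_i$.

\subsection{Further comments}

By quasi-convexity, the supremum defining $\Fair_\lambda$ is attained at a marginal vector. In \cite{BI12} the supremum is restricted to integer allocations. For integer-valued games the two definitions agree, because the marginal vectors are then integral.

The radius is taken over all baselines, whether or not they lie in the core. For $\lambda=1$ this makes no difference: replacing $q$ by its information projection on the normalized core does not increase its divergence from any core allocation \cite[Theorem 14]{vEH14}. For $\lambda\ne1$ it does make a difference (Theorem~\ref{thm:semi}), and the normalized $B^\lambda$ need not lie in the core.

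\section{Results}\label{sec:results}

In this section games are scaled so that $f(N)=1$. The \emph{profile} of a game is the distribution $\mu$ on $\{1,\dots,n\}$ given by
\[
\mu_r=\E_\pi\big[x^\pi_{\pi(r)}\big],
\]
where $\pi$ is a uniformly random ordering. Thus $\mu_1+\dots+\mu_r$ is the average of $f$ over coalitions of size $r$. Although the profile does not distinguish between players, it turns out to determine the radius up to an additive error of $\ln\ln n+O_\lambda(1)$.

\subsection{Main result}

Define
\[
\kappa_\lambda=\frac{1+a}{e_\lambda}=\Big(1+\frac1\lambda\Big)\lambda^{-\lambda/(\lambda-1)},\qquad \kappa_1=\frac2e .
\]

\begin{theorem}\label{thm:main}
Fix $\lambda>0$.
\begin{enumerate}
\item Every nonnegative convex game $\Gamma$ with $n$ players and profile $\mu$ satisfies
\begin{align*}
D_\lambda(\mu\|U)&\le\Rad_\lambda(\Gamma)\le\Fair_\lambda(\Gamma,B^\lambda)\\
&\le D_\lambda(\mu\|U)+\ln\big(\kappa_\lambda(1+\ln n)+1+1/\lambda\big).
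\end{align*}
\item For every additive rule $\varphi$ on $n$ players there is a nonnegative convex game $\Gamma$ with
\[
\Reg_\lambda(\Gamma,\varphi)\ge\ln(\kappa_\lambda\ln n)-o(1).
\]
The error term tends to $0$ as $n\to\infty$ and does not depend on $\varphi$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For fixed $\lambda>0$, over additive rules and games with $n$ players,
\[
\inf_\varphi\,\sup_\Gamma\,\Reg_\lambda(\Gamma,\varphi)=\ln(\kappa_\lambda\ln n)+o(1),
\]
and $B^\lambda$ attains the infimum up to $o(1)$. In particular this holds for the Shapley value at $\lambda=1$, and $\Reg_1(\Gamma,\Sh)\le\ln(\frac2e\ln n+3)$ in every game.
\end{corollary}

For $\lambda=1$ the number of players can be removed from the bound. Let $\Avg(\Gamma)=\E_\pi D_1(x^\pi\|\Sh)$ be the mean divergence of a random marginal vector from the Shapley value.

\begin{theorem}\label{thm:free}
Every nonnegative convex game satisfies
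\[
\Avg(\Gamma)\le\Rad_1(\Gamma)\le\Fair_1(\Gamma,\Sh)\le\Avg(\Gamma)+\ln\big(4+4\Avg(\Gamma)\big).
\]
In particular $\Reg_1(\Gamma,\Sh)\le\ln(4+4\Rad_1(\Gamma))$.
\end{theorem}

Thus, relative to the Shapley value, the worst core allocation exceeds the average marginal vector in unfairness by only a logarithmic term. Since $\Rad_1\le\ln n$, the games of Theorem~\ref{thm:main}.2 meet the last bound up to an additive constant.

\begin{observation}
As $\lambda\to\infty$, $B^\lambda$ tends to the vector of utopia payoffs $(f(\{i\}))_i$, and the error term in Theorem~\ref{thm:main}.1 tends to $0$. This agrees with Shtarkov's exact description of the center of order $\infty$ (see \cite{vEH14}).
\end{observation}

\begin{observation}
For fixed $\lambda$, the guarantee of Theorem~\ref{thm:main}.1 can be met up to $O(\varepsilon)$ by sampling, as is done for the Shapley value in \cite{LSWW12}. Indeed, $B_i^\lambda$ is the mean of a random marginal contribution lying in $[0,f(\{i\})]$, and $B_i^\lambda\ge n^{-a}f(\{i\})/e$ by \eqref{eq:partial}. By the Chernoff bound, $O(n^{1+a}\varepsilon^{-2}\ln n)$ evaluations of $v$ give all coordinates within a factor $1\pm\varepsilon$ with high probability.
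\end{observation}

\subsection{Proof of Theorem~\ref{thm:main}.1}

We first bound the radius from below by symmetrization. Fix a baseline $q$. For each ordering $\pi$, the pair of distributions $(x^\pi_{\pi(r)})_r$ and $(q_{\pi(r)})_r$ has divergence $D_\lambda(x^\pi\|q)$. The average of these pairs over $\pi$ is $(\mu,U)$. Joint quasi-convexity gives $D_\lambda(\mu\|U)\le\Fair_\lambda(\Gamma,q)$, which proves the first inequality. The second holds by definition.

For the third inequality we pass to continuous time. Let $F(t)=\E f(R_t)$. Then $F(0)=0$, $F(1)=1$, and $F'=\sum_i\partial_i$ is nonnegative, bounded and nonincreasing. Let $T$ be a random variable with distribution function $F$. We use two descriptions of $T$.

\begin{itemize}
\item Let $T_1\le\dots\le T_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and let $J\sim\mu$ be independent of them. Then $T$ has the law of $T_J$, since $\Pr[T_J\le t]=\Pr[J\le|R_t|]=F(t)$.
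\item Let $\Theta$ have density $-sF''(s)$ on $(0,1)$ and an atom of mass $F'(1)$ at $1$. Integration by parts shows that the total mass is $1$, and $\E[\one_{\Theta>t}/\Theta]=F'(t)$ for $0<t<1$. Hence
\begin{equation}\label{eq:khinchine}
F(t)=\E\min\{1,t/\Theta\},
\end{equation}
that is, $T$ has the law of $V\Theta$. This is Khinchine's representation of a nonincreasing density.
\end{itemize}

Write $B=B^\lambda$ and, for $0<s\le1$,
\[
A(s)=\int_0^s(1-t/s)\,a\,t^{a-1}dt=\frac{s^a}{1+a}.
\]
The next lemma is the main step. It bounds from below what $B$ pays a coalition, in terms of the profile and of the most that the coalition can obtain in the core. The two properties of submodular functions used in its proof are familiar from the continuous greedy algorithm \cite{CCPV11}.

\begin{lemma}\label{lem:coalition}
For every $S\subseteq N$ and $0<s\le1$,
\[
A(s)f(S)-B(S)\le\E\big(A(s)-A(\Theta)\big)_+ .
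\]
\end{lemma}

\begin{proof}
Let $G(t)=\E f(S\cup R_t)$. By submodularity $G$ is concave, for the same reason as $F$, and $\sum_{i\in S}\partial_i(t)\ge G(t)-F(t)$. Also $G(0)=f(S)$ and $G(s)\ge F(s)$. So for $0\le t\le s$,
\[
\sum_{i\in S}\partial_i(t)\ge(1-t/s)f(S)-\big[F(t)-(t/s)F(s)\big].
\]
By \eqref{eq:khinchine} the bracket equals
\[
\E\Big[\big((1-t/s)-(1-t/\Theta)_+\big)\one_{\Theta<s}\Big].
\]
Integrate over $[0,s]$ against $a\,t^{a-1}dt$. The left side gives at most $B(S)$, and the right side gives $A(s)f(S)-\E[(A(s)-A(\Theta))\one_{\Theta<s}]$.
\end{proof}

\begin{lemma}\label{lem:upper}
$\Fair_\lambda(\Gamma,B)\le\ln\big(\kappa_\lambda M_{1-a}(1/T)\big)$.
\end{lemma}

\begin{proof}
Let $x\in\core(\Gamma)$, let $I\sim x$, and put $Y=B_I/x_I$. This variable is positive by \eqref{eq:partial}. Given $\tau\in(0,A(1)]$, write $\tau=A(s)$ and let $S=\{i:B_i<\tau x_i\}$. Since $x(S)\le f(S)$, Lemma~\ref{lem:coalition} gives
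\[
\E(\tau-Y)_+=\tau x(S)-B(S)\le\E(\tau-A(\Theta))_+ .
\]
The inequality between the two expectations persists for $\tau>A(1)$, where the right side has slope $1$ and the left side has slope at most $1$. By Lemma~\ref{lem:order} and \eqref{eq:means},
\[
M_{\lambda-1}(1/Y)\le(1+a)\,M_{1-a}(1/\Theta)^a .
\]
The normalizing constant of $B$ is
\[
B(N)=\int_0^1a\,t^{a-1}F'(t)\,dt=a\,\E(V\Theta)^{a-1}=\E\,\Theta^{a-1}=M_{1-a}(1/\Theta)^{1-a}.
\]
Consequently
\[
D_\lambda(x\|B)=\ln B(N)+\ln M_{\lambda-1}(1/Y)\le\ln\big((1+a)M_{1-a}(1/\Theta)\big).
\]
Finally, $M_{1-a}(1/T)=e_\lambda M_{1-a}(1/\Theta)$ by \eqref{eq:means}.
\end{proof}

To finish, put $\theta_r=M_{1-a}(1/T_r)$, so that $M_{1-a}(1/T)=M_{1-a}(\theta_J)$. For $r\ge2$ we have $\theta_r\le\E[1/T_r]=n/(r-1)$. Since $\Pr[T_1\le t]\le nt$, the variable $T_1$ stochastically dominates $V/n$, and so $\theta_1\le ne_\lambda$. Lemma~\ref{lem:gibbs}, with $P=\mu$ and $Q=U$, gives
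\[
\ln M_{1-a}(1/T)\le D_\lambda(\mu\|U)+\ln(e_\lambda+1+\ln n).
\]
Combining this with Lemma~\ref{lem:upper} and $\kappa_\lambda e_\lambda=1+a$ proves the third inequality.\qed

\subsection{Proof of Theorem~\ref{thm:main}.2}

We superpose symmetric games of many different scales, and plant one powerful player in each narrow range of scales. There are few planted players, so a baseline designed for the game can treat all of them generously at negligible cost. We show that an additive rule cannot do so.

Throughout, $n$ is large and asymptotic notation is for fixed $\lambda$. Put
\[
L=\ln n,\qquad K=\lfloor n/L^4\rfloor,\qquad \rho_k=k+L^3,\qquad p_k=c\,k\,\rho_k^{-a-1}\quad(1\le k\le K),
\]
where $c$ is chosen so that $\sum_kp_k=1$. Partition $\{1,\dots,K\}$ into nonempty blocks $I_1,\dots,I_m$ according to the value of $\lfloor L\ln\rho_k\rfloor$. Let $\beta_j=\min_{k\in I_j}\rho_k$ and $P_j=\sum_{k\in I_j}p_k$. Then
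\begin{equation}\label{eq:blocks}
m\le L^2,\qquad L^3\le\beta_j\le\rho_k\le e^{1/L}\beta_j\quad(k\in I_j).
\end{equation}
For $1\le k\le K$ and $s\in N$ define the polymatroid functions
\[
u_k(S)=\min\{1,|S|/k\},\qquad u_{k,s}(S)=\min\{1,|S|/k+\one_{s\in S}\}.
\]
Given distinct players $s_1,\dots,s_m$, let $\Gamma$ be the game with dual
\[
f=\sum_{j=1}^m\sum_{k\in I_j}p_k\,u_{k,s_j}.
\]

Let $X\sim p$, and in this subsection let $J=\lceil VX\rceil$. The pair $(X,J)$ takes each value $(k,r)$ with $1\le r\le k\le K$ with probability $p_k/k$. So $\nu_r:=\Pr[J=r]=c\sum_{k=r}^K\rho_k^{-a-1}$, and comparison with an integral gives
\begin{equation}\label{eq:nu}
c\lambda\big(\rho_r^{-a}-\rho_{K+1}^{-a}\big)\le\nu_r\le c\lambda(\rho_r-1)^{-a}.
\end{equation}
We express both of our estimates through $W=M_{1-a}(1/\rho_J)$.

\begin{lemma}\label{lem:radius}
For every choice of distinct $s_1,\dots,s_m$ we have $\Rad_\lambda(\Gamma)\le\ln(nc\lambda W^a)+o(1)$.
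\end{lemma}

\begin{proof}
Add to $N$ new points $s_1',\dots,s_m'$. Let $\tilde q$ give mass $(1-1/L)/n$ to each point of $N$ and mass $1/(Lm)$ to each new point. Let $q$ be the baseline obtained from $\tilde q$ by merging each $s_j'$ with $s_j$.

Fix an ordering $\pi$. The marginal vector of $u_{k,s}$ consists of $k$ pieces of size $1/k$. Piece $r$ goes to $s$ if $s$ is among the first $r$ players, and to $\pi(r)$ otherwise. Accordingly, for $k\in I_j$, place the pair $(k,r)$ at $s_j'$ if $s_j$ is among the first $r$ players, and at $\pi(r)$ otherwise. Let $y$ be the distribution of the place of $(X,J)$. Merging turns $y$ into $x^\pi$, so $D_\lambda(x^\pi\|q)\le D_\lambda(y\|\tilde q)$.

We claim that the ratio $y/\tilde q$ at the place of $(k,r)$ is at most $(1+o(1))\,nc\lambda\rho_r^{-a}$, uniformly in $k$, $r$ and $\pi$. If the place is $\pi(r)$, this follows from $y_{\pi(r)}\le\nu_r$ and \eqref{eq:nu}. If it is $s_j'$, then $y_{s_j'}\le P_j\le Kc\beta_j^{-a}$. By \eqref{eq:blocks} and $\rho_r\le\rho_k$, the ratio is then at most
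\[
L^3Kc\beta_j^{-a}\le\frac{e^{a/L}}{L}\,nc\rho_r^{-a},
\]
which is smaller than claimed. Hence, by \eqref{eq:means},
\[
D_\lambda(y\|\tilde q)\le\ln M_{\lambda-1}(nc\lambda\rho_J^{-a})+o(1)=\ln(nc\lambda W^a)+o(1).
\]
This bounds $D_\lambda(x^\pi\|q)$ for every $\pi$, and so it bounds $\Fair_\lambda(\Gamma,q)$.
\end{proof}

Now let $\varphi$ be an additive rule. The function $t\mapsto\varphi_i(tg)$ is additive and nonnegative on $[0,\infty)$, hence linear. Also $\varphi(g)\le\varphi(h)$ coordinatewise whenever $g$ and $h-g$ are polymatroid functions. Write $Z(g)=\sum_i\varphi_i(g)$ and $z_k=Z(u_k)$.

\begin{lemma}\label{lem:additive}
If $s$ is a uniformly random player, then
\[
\E\,\varphi_s(u_{k,s})\le\frac1{nk}\sum_{l=1}^k l\,z_l
\qquad\text{and}\qquad
\E\,Z(u_{k,s})\ge\Big(1-\frac kn\Big)z_k .
\]
\end{lemma}

\begin{proof}
Let $g=\sum_{l=1}^k(l/k)u_l$. Then $g(S)=\chi(|S|)$, where $\chi(0)=0$ and $\chi(j+1)-\chi(j)=(1-j/k)_+$. Checking the cases $s\in S$ and $s\notin S$ gives
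\[
g(S)-u_{k,s}(S)=\chi\big(|S\setminus\{s\}|+1\big)-1 .
\]
This is a polymatroid function, because $\chi$ is concave and nondecreasing with $\chi(1)=1$. Therefore $\varphi_s(u_{k,s})\le\varphi_s(g)$. Since $g$ does not depend on $s$, the average of $\varphi_s(g)$ is $Z(g)/n$. This is the first inequality.

For the second, observe that
\[
\E\,u_{k,s}(S)-\Big(1-\frac kn\Big)u_k(S)=\frac kn\Big(1-\big(1-|S|/k\big)_+^2\Big)
\]
is a polymatroid function, and apply $Z$.
\end{proof}

\begin{lemma}\label{lem:fair}
For some choice of distinct $s_1,\dots,s_m$ we have $\Fair_\lambda(\Gamma,\varphi)\ge\ln(\kappa_\lambda nW)-o(1)$.
\end{lemma}

\begin{proof}
Choose distinct $s_1,\dots,s_m$ uniformly at random, and consider
\[
\Sigma=\sum_{j}\frac{\varphi_{s_j}(f)}{\beta_j}
=\sum_{j,j'}\sum_{k\in I_{j'}}\frac{p_k}{\beta_j}\,\varphi_{s_j}(u_{k,s_{j'}}).
\]
By \eqref{eq:blocks} and the first inequality of Lemma~\ref{lem:additive}, the terms with $j=j'$ have total expectation at most
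\begin{align*}
\frac{e^{1/L}}n\sum_{k=1}^K\frac{p_k}{k\rho_k}\sum_{l=1}^kl\,z_l
&=\frac{e^{1/L}}n\sum_{l=1}^Kc\,l\,z_l\sum_{k=l}^K\rho_k^{-a-2}\\
&\le\frac{e^{1/L}}n\sum_{l=1}^Kc\,l\,z_l\,\frac{(\rho_l-1)^{-a-1}}{1+a}
\le\frac{1+o(1)}{(1+a)n}\sum_{l=1}^Kp_lz_l .
\end{align*}
By the second inequality, $\sum_lp_lz_l\le(1-K/n)^{-1}\E Z(f)$.

If $j\ne j'$ then, given $s_{j'}$, the player $s_j$ is uniform among the other $n-1$ players. So $\E\,\varphi_{s_j}(u_{k,s_{j'}})\le\E Z(u_{k,s_{j'}})/(n-1)$. Since $\sum_j1/\beta_j\le1/L$, these terms have total expectation at most $\E Z(f)/(L(n-1))$. Altogether
\[
\E\,\Sigma\le\frac{1+o(1)}{(1+a)n}\,\E Z(f),
\]
with an error term independent of $\varphi$. Some choice of the players satisfies the same inequality without the expectations. For this choice the baseline $q=\varphi(f)/Z(f)$ has
\[
\sum_j\frac{q_{s_j}}{\beta_j}\le\frac{1+o(1)}{(1+a)n}.
\]

Let $x$ give $P_j$ to each $s_j$ and nothing to the other players. It lies in the core, because $\one_{s\in S}\le u_{k,s}(S)$. Apply Lemma~\ref{lem:gibbs} to $x$ and $q$ with $\theta_{s_j}=1/\beta_j$, and use $\beta_j\le\rho_k$ for $k\in I_j$. This gives
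\[
D_\lambda(x\|q)\ge\ln M_{1-a}(1/\rho_X)+\ln\big((1+a)n\big)-o(1).
\]
Finally $\rho_J\ge V\rho_X$, so $W\le e_\lambda M_{1-a}(1/\rho_X)$ by \eqref{eq:means}. The lemma follows.
\end{proof}

Lemmas~\ref{lem:radius} and \ref{lem:fair} give a game with
\[
\Reg_\lambda(\Gamma,\varphi)\ge\ln\Big(\kappa_\lambda\frac{W^{1-a}}{c\lambda}\Big)-o(1).
\]
We have $W^{1-a}=\sum_r\nu_r\rho_r^{a-1}$ (for $a=1$ both sides equal $1$). By \eqref{eq:nu},
\[
\frac{W^{1-a}}{c\lambda}\ge\sum_{r=1}^K\frac1{\rho_r}-\rho_{K+1}^{-a}\sum_{r=1}^K\rho_r^{a-1}
\ge\ln\frac{\rho_{K+1}}{\rho_1}-\lambda=(1-o(1))\ln n .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:free}}

For every baseline $q$ we have $\E_\pi D_1(x^\pi\|q)=\Avg(\Gamma)+D_1(\Sh\|q)$. Hence $\Avg(\Gamma)\le\Rad_1(\Gamma)$. Put $d=D_1(\mu\|U)$. The symmetrization in the proof of Theorem~\ref{thm:main}.1, now with joint convexity, gives $d\le\Avg(\Gamma)$.

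Let $T$ and $T_r$ be as in that proof, and let $w=\E\ln(1/T)>0$. Lemma~\ref{lem:upper} reads
\[
\Fair_1(\Gamma,\Sh)\le w-1+\ln2 .
\]
We bound $w$ by a maximum-entropy estimate, of the kind that gives the logarithmic term in the strong functional representation lemma \cite{LE18}. Put $\gamma=1-1/w<1$ and $\theta_r=\exp(\gamma\,\E\ln(1/T_r))$. By Jensen's inequality,
\[
\frac1n\sum_r\theta_r\le\frac1n\sum_r\E\,T_r^{-\gamma}=\E\,V^{-\gamma}=w .
\]
Lemma~\ref{lem:gibbs}, with $P=\mu$ and $Q=U$, now gives $w-1=\gamma w\le d+\ln w$. Since $\ln w\le w/2$, it follows that $w\le2+2d$. Therefore
\[
\Fair_1(\Gamma,\Sh)\le d+\ln(2w)\le d+\ln(4+4d),
\]
and the right side is increasing in $d$.\qed

\section{The regret of other solution concepts}\label{sec:other}

Theorem~\ref{thm:main}.2 does not cover the classical solutions that are not additive. Three of them turn out to be far worse than the Shapley value, as are the equal split and the Banzhaf value. A single game shows this.

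\begin{theorem}\label{thm:classical}
For every $n=4k+1$ with $k\ge1$ there is a nonnegative convex game $\Gamma$ on $n$ players with $\Fair_1(\Gamma,\Sh)<6$, but
\[
\Fair_1(\Gamma,q)\ge\ln n-\ln(2\ln n)
\]
when $q$ is the equal split, the Dutta--Ray solution \cite{DR89}, the nucleolus \cite{Sc69}, the $\tau$-value \cite{Ti81} or the normalized Banzhaf value.
\end{theorem}

The next result shows that the baseline has to depend on the order $\lambda$.

\begin{theorem}\label{thm:semi}
Fix $\lambda>0$.
\begin{enumerate}
\item For a fixed measure $\xi$, the worst-case regret of order $\lambda$ of $\Phi^\xi$, over nonnegative convex games with $n$ players, is $o(\ln n)$ if and only if $\xi[0,t]=t^{1/\lambda+o(1)}$ as $t\to0$.
\item If $\lambda\ne1$, then for every $n\ge2$ there is a nonnegative convex game on $n$ players in which every core allocation $q$ has
\[
\Reg_\lambda(\Gamma,q)\ge\tfrac12\min\{\lambda,\tfrac12\}\,\big|1-1/\lambda\big|\ln(n-1)-\ln2 .
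\]
\end{enumerate}
\end{theorem}

Thus $\lambda=1$ is the only order at which a selection from the core can have worst-case regret $o(\ln n)$.

\subsection{Proof of Theorem~\ref{thm:classical}}

Let $N=\{0\}\cup C$ with $|C|=4k$, let $\varepsilon=1/\ln n<1$, and define
\[
f(S)=\min\{k,\ |S\cap C|+k\one_{0\in S}\}+\varepsilon k\one_{S\neq\emptyset}.
\]
Then $v(N)=(1+\varepsilon)k$. For $S\ne N$ we have $v(S)=(k-|C\setminus S|)_+$ if $0\in S$, and $v(S)=0$ otherwise. In particular all singletons have value $0$.

Let $q^*$ give mass $1/2$ to player $0$ and $1/(8k)$ to each other player. A normalized marginal vector has the form $(y+\varepsilon z)/(1+\varepsilon)$, where $y,z$ are distributions and $y_i\le1/k$ for $i\in C$. So $D_1(y\|q^*)\le\ln8$ and $D_1(z\|q^*)\le\ln(2n)$. By convexity $\Rad_1(\Gamma)\le1+\ln8$, and Theorem~\ref{thm:free} gives $\Fair_1(\Gamma,\Sh)<6$.

Since $f(\{0\})=f(N)$, the allocation that pays everything to player $0$ is in the core. Hence $\Fair_1(\Gamma,q)\ge\ln(1/q_0)$. It remains to check that each of the five baselines has $q_0\le(2\ln n)/n$. For the equal split this is clear.

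\emph{The Dutta--Ray solution and the nucleolus.} The equal split pays $\eta=(1+\varepsilon)k/n<1/2$ to each player. Consider the excess $v(S)-\eta|S|$ of a nonempty coalition $S\ne N$. If $v(S)=0$, it is at most $-\eta$. Otherwise $0\in S$, and with $j=|C\setminus S|\ge1$ the excess is $-\varepsilon k-(1-\eta)j<-\eta$. So the equal split lies in the core. It is therefore the Dutta--Ray solution, which Lorenz-dominates all core allocations of a convex game \cite{DR89}. Any other imputation pays some player less than $\eta$, and that singleton has excess greater than $-\eta$. So the equal split is also the nucleolus.

\emph{The $\tau$-value.} In a convex game this is the efficient point of the segment joining $(v(\{i\}))_i$ and $(f(\{i\}))_i$. Here it is proportional to the latter vector. As $f(\{0\})\le2k$ and every $f(\{i\})\ge\varepsilon k$, we get $q_0\le2/(\varepsilon n)$.

\emph{The Banzhaf value.} Let $X$ be binomial with parameters $4k$ and $1/2$. For $1\le j\le k$ we have $\Pr[X=j-1]\le\frac13\Pr[X=j]$. So the first summand of $f$ contributes to $\partial_0(1/2)$ the amount
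\[
\E(k-X)_+=\sum_{j<k}\Pr[X\le j]\le\tfrac32\Pr[X<k].
\]
For $i\in C$ it contributes at least $\frac12\Pr[X<k]$ to $\partial_i(1/2)$. The second summand contributes equally to all players. Hence $q_0\le3q_i$ for every $i$, and $q_0\le3/n\le(2\ln n)/n$.\qed

\subsection{Proof of Theorem~\ref{thm:semi}}

Both lower bounds use the following games. Let $N=\{0\}\cup C$ with $|C|=d=n-1$. For $0<p<1$ let $\Gamma_p$ have dual
\[
f(S)=p\,\one_{0\in S}+(1-p)\one_{S\cap C\neq\emptyset}.
\]

\begin{lemma}\label{lem:two}
Let $b=\min\{\lambda,1/2\}$. For every $\gamma>0$ there is a $p$ such that every baseline $q$ with
\[
\frac{q(C)}{q_0}=\gamma\,d^{1-a}\,\frac{1-p}p
\]
satisfies $\Reg_\lambda(\Gamma_p,q)\ge\frac b2|\ln\gamma|-\ln2$.
\end{lemma}

\begin{proof}
The marginal vectors give $p$ to player $0$ and $1-p$ to one player $i\in C$. For any baseline $q$, put $y=(q_0,q(C))$. Let $y^*$ be the distribution proportional to $(p,(1-p)d^{1-a})$. Choosing $i$ with $q_i\le q(C)/d$ and substituting in the definition of $D_\lambda$ gives
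\[
\Fair_\lambda(\Gamma_p,q)\ge c_0+D_\lambda(y^*\|y),
\]
with equality when $q$ is constant on $C$. Here $c_0=\frac{\lambda}{\lambda-1}\ln(p+(1-p)d^{1-a})$ if $\lambda\ne1$, and $c_0=(1-p)\ln d$ if $\lambda=1$. So the radius is $c_0$, and the regret of $q$ is at least $D_\lambda(y^*\|y)$.

Choose $p$ so that $y^*$ is proportional to $(1,\gamma^{-1/2})$. Under the hypothesis, $y$ is then proportional to $(1,\gamma^{1/2})$. With $u=\max\{\gamma,1/\gamma\}^{1/2}$ we get
\[
D_\lambda(y^*\|y)\ge(1-b)D_b(y^*\|y)=\ln\frac{1+u}{u^b+u^{1-b}}\ge b\ln u-\ln2 .\qedhere
\]
\end{proof}

Every core allocation of $\Gamma_p$ has $q(C)/q_0=(1-p)/p$. Lemma~\ref{lem:two} with $\gamma=d^{a-1}$ proves part 2.

For necessity in part 1, let $\ell(d)=\int(1-t)^{d-1}d\xi(t)>0$. In $\Gamma_p$ the semivalue gives $p$ to player $0$ and $(1-p)\ell(d)$ to each other player. So Lemma~\ref{lem:two} applies with $\gamma=d^a\ell(d)$, and regret $o(\ln n)$ forces $\ell(d)=d^{-a+o(1)}$. Taking $d=\lfloor1/t\rfloor$ gives
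\[
\xi[0,t]\le e\,\ell(d)=t^{a+o(1)}.
\]
Taking $d=1+\lceil(a+1)t^{-1}\ln(1/t)\rceil$ gives
\[
\xi[0,t]\ge\ell(d)-(1-t)^{d-1}\ge\ell(d)-t^{a+1}=t^{a+o(1)} .
\]

For sufficiency, \eqref{eq:partial} shows that $\partial_i$ varies by a factor of at most $e$ on $[0,1/n]$. Hence, in every game, $\Phi^\xi_i$ is within a factor $e$ of
\[
\int\partial_i(\max\{t,1/n\})\,d\xi(t)=\partial_i(1)+\int_{1/n}^1\xi[0,t]\,\big(-\partial_i'(t)\big)\,dt .
\]
The same holds for $B_i^\lambda$, with $t^a$ in place of $\xi[0,t]$. Here $\partial_i(1)$ and $-\partial_i'$ are nonnegative, and by hypothesis $\xi[0,t]/t^a=n^{o(1)}$ uniformly on $[1/n,1]$. So $\Phi^\xi$ and $B^\lambda$ agree coordinatewise up to a factor $n^{o(1)}$, uniformly over games, and the same is true after normalization. Their worst-case fairness therefore differs by $o(\ln n)$, and Theorem~\ref{thm:main}.1 finishes the proof.\qed

\section*{Conclusions}

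Worst-case fairness can be used to choose a standard of fairness as well as to measure departures from one. On nonnegative convex games, and among additive rules, the order $\lambda$ makes the Beta semivalue $B^\lambda$ asymptotically optimal. For Kullback--Leibler divergence this gives a worst-case justification of the Shapley value, one that the nucleolus and the egalitarian solutions do not share.

Several questions remain:
\begin{itemize}
\item Determine the exact worst-case regret of the Shapley value on induced subgraph games. The argument of Example~1 bounds it by $\ln2$.
\item Find a rule given by a simple closed formula whose regret is bounded independently of $n$. By Theorem~\ref{thm:main}.2 it cannot be additive.
\item Decide whether the Shapley value remains nearly minimax on larger classes of games, such as average-convex games. Our proofs use convexity both for the lower bound on the radius and in Lemma~\ref{lem:coalition}.
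\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gibbs}}

By continuity we may assume that $Q$ is strictly positive. Write $\theta=\theta_I$ and $\Lambda=P_I/Q_I$. The claim is
\[
M_{1-a}(\theta)\le M_{\lambda-1}(\Lambda)\,M_1(\theta/\Lambda).
\]
We use H\"older's inequality in the form $M_r(YY')\le M_s(Y)M_1(Y')$, valid for $s>0$ and $1/r=1/s+1$.

For $\lambda>1$, take $s=\lambda-1$, so that $r=1-a$, and write $\theta=\Lambda\cdot(\theta/\Lambda)$.

For $\lambda<1$, take $s=a-1$, so that $r=1-\lambda$, and write $1/\Lambda=(1/\theta)\cdot(\theta/\Lambda)$. This gives $M_{1-\lambda}(1/\Lambda)\le M_{a-1}(1/\theta)M_1(\theta/\Lambda)$, which is the claim because $M_s(1/Y)=1/M_{-s}(Y)$.

For $\lambda=1$, we have $M_0(\theta)=M_0(\Lambda)M_0(\theta/\Lambda)$ and $M_0\le M_1$.\qed

\subsection*{Proof of Lemma~\ref{lem:order}}

Let $\psi(y)=y^{1-\lambda}/(\lambda-1)$, or $\psi(y)=-\ln y$ if $\lambda=1$. Then $\psi'<0$ and $\psi''>0$. If $b$ bounds both variables, then for $0<y\le b$,
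\[
\psi(y)=\psi(b)-\psi'(b)(b-y)_++\int_0^b\psi''(\tau)(\tau-y)_+\,d\tau .
\]
Taking expectations gives $\E\psi(Y)\le\E\psi(Y')$, which is equivalent to the claim.\qed

\end{document}
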